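\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{a4,amsmath,amssymb,amsthm}
\newcommand{\ep}{\varepsilon}
\newcommand{\epst}{\varepsilon^\star}
\newcommand{\hIV}{\widehat{IV}_n}
\newcommand{\one}{\mathbf 1}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\begin{document}

\title{Optimal thresholds for truncated realized variance: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let a log-price with constant volatility $\sigma$ be observed with step $h$, and let its integrated variance be estimated by truncated realized variance. Figueroa-L\'opez and Mancini proved that the threshold minimizing the mean square error is unique, solves an explicit equation, and is asymptotic to $\sqrt{(2-Y)\sigma^2h\ln(1/h)}$. Here $Y=0$ for L\'evy jumps of finite activity, and $Y$ is the index for symmetric stable jumps. They also proved the finite activity statement for the conditional mean square error.

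We give a short proof of these results. Its only estimate is that shifting a centered Gaussian variable by $m$ changes its second moment truncated at $\ep$ by at most $4\min(m^2,\ep^2)$, whatever the variance. The stable case then follows by dominated convergence. The same estimate covers every L\'evy measure whose tail near zero is asymptotically a power.
\end{abstract}

\section{Introduction}

When an asset price can jump, its realized variance mixes diffusive risk with jump risk. The threshold method of Mancini (in \cite{Man09}) separates the two by discarding the large increments. A low threshold also discards Brownian increments, while a high one lets jumps through, so one would like to know which level is best.

We work with the model
\[
X_t=X_0+\int_0^t\sigma_u\,dW_u+J_t ,
\]
where $W$ is a standard Brownian motion and $J$ collects the jumps and any drift. The observation times are $t_i=ih$, with $h=T/n$, and $\Delta_iX:=X_{t_i}-X_{t_{i-1}}$. The integrated variance $IV:=\int_0^T\sigma_u^2du$ is estimated by
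\[
\hIV(\ep):=\sum_{i=1}^n q_\ep(\Delta_iX),\qquad q_\ep(x):=x^2\one_{\{|x|\le\ep\}} .
\]
The threshold $\ep$ is judged by one of
\[
MSE(\ep):=E\big[(\hIV(\ep)-IV)^2\big],\qquad
cMSE(\ep):=E\big[(\hIV(\ep)-IV)^2\mid\sigma,J\big].
\]

Figueroa-L\'opez and Nisen (in \cite{FN13}) optimized the threshold for the number of misclassified jumps. The two criteria above were then analyzed by Figueroa-L\'opez and Mancini (in \cite{FM}), whose main result is the following. For a L\'evy process, $MSE$ has a unique minimizer $\epst$, which is the root of an explicit equation. If the jumps have finite activity ($Y=0$) or are symmetric $Y$-stable, then
\begin{equation}\label{main}
\epst\sim\sqrt{(2-Y)\,\sigma^2h\ln\frac1h},\qquad h\to0 .
\end{equation}
For constant volatility and general finite activity jumps, the minimizer of $cMSE$ is unique for small $h$ and satisfies (\ref{main}) with $Y=0$.

The difficult step is to expand $E[q_\ep(\Delta_1X)]$ when $\ep$ exceeds $\sqrt h$ by only a logarithmic factor. For stable jumps, \cite{FM} expands the square and treats the resulting terms by Fourier inversion, asymptotics of Kummer's function and second order estimates of the stable law. Figueroa-L\'opez, Gong and Han (in \cite{FGH}) extended (\ref{main}) to tempered stable jumps with $1<Y<2$, using a change of measure and second order stable estimates. For thresholds that are powers of $h$, related expansions are due to Amorino and Gloter (in \cite{AG}, with a smooth truncation) and to Boniece, Figueroa-L\'opez and Han (in \cite{BFH}, to higher order).

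Our proof leaves the square unexpanded. We average over the Brownian increment first, which gives an even function of the jump increment, and we bound that function by Taylor's formula (Lemma \ref{shift}). This device is not new. A\"it-Sahalia and Jacod (in \cite{AJ}, Lemmas 5--7 of the arXiv version) use it with constants that depend on the scale of the smoothing variable. What we add is that, for $q_\ep$, the bound holds with one constant for all scales. It therefore survives the limit $\sqrt h/\ep\to0$ and serves as a dominating function.

We also locate the optimum by checking the sign of an increasing function at explicit points. This makes unnecessary the preliminary proofs in \cite{FM} that the optimum tends to zero more slowly than $\sqrt h$. The hypotheses made there on the support and density of the jump sizes disappear as well. No result of \cite{FM} is used. Beyond textbook probability, we quote only the classical first order tail of the stable density, and Section \ref{sec:ext} shows how to avoid even that.

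Section \ref{sec:mse} derives the equation for the optimum and establishes (\ref{main}). Section \ref{sec:cmse} treats the conditional criterion, and Section \ref{sec:ext} more general L\'evy measures. Section \ref{sec:concl} concludes, and the proofs are collected in Section \ref{sec:proofs}.

\section{THE MEAN SQUARE ERROR}\label{sec:mse}

We assume throughout:

\medskip\noindent
{\bf A1}. The processes $\sigma$ and $J$ are c\`adl\`ag, $\sigma_u^2>0$ for all $u$, and the pair $(\sigma,J)$ is independent of $W$.

\medskip\noindent
{\bf Notation.} $Z$ is a standard Gaussian variable with density $\phi$, and $\phi_s(x):=s^{-1}\phi(x/s)$. We set
\[
b(\ep,m,s):=E[q_\ep(m+sZ)],\qquad m_i:=\Delta_iJ,\qquad \sigma_i^2:=\int_{t_{i-1}}^{t_i}\sigma_u^2du .
\]

Given $(\sigma,J)$, the increments $\Delta_iX$ are independent with laws $\mathcal N(m_i,\sigma_i^2)$. As in \cite{FM}, denote the conditional density of $|\Delta_iX|$ and its truncated second moment by
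\[
a_i(\ep):=\phi_{\sigma_i}(\ep-m_i)+\phi_{\sigma_i}(\ep+m_i),\qquad
b_i(\ep):=b(\ep,m_i,\sigma_i)=\int_0^\ep u^2a_i(u)\,du ,
\]
and define
\[
g_i(\ep):=\ep^2+2\sum_{j\ne i}b_j(\ep)-2IV,\qquad
F(\ep):=\sum_{i=1}^n a_i(\ep)g_i(\ep),\qquad G(\ep):=E[F(\ep)] .
\]
Note that $a_i>0$ and that each $g_i$ is strictly increasing.

\begin{thm}\label{identity}
Under {\bf A1}, for every $\ep\ge0$,
\[
cMSE(\ep)=IV^2+\int_0^\ep u^2F(u)\,du .
\]
If $E[IV^2]<\infty$, then also $MSE(\ep)=E[IV^2]+\int_0^\ep u^2G(u)\,du$. Thus $MSE'(\ep)=\ep^2G(\ep)$ wherever $G$ is continuous, which is everywhere if $E[(1+IV)/\sigma_i]<\infty$ for all $i$.
\end{thm}

\begin{cor}\label{exist}
Under {\bf A1}, $cMSE$ attains its minimum, and every minimizer is a zero of $F$. If $IV$ is bounded and $E[1/\sigma_i]<\infty$ for all $i$, the same holds for $MSE$ and $G$.
\end{cor}

\begin{rem}\label{counter}
Corollary 1 of \cite{FM} states existence for $MSE$ without a bound on $IV$. Some restriction is needed, as an example at the end of the Appendix shows. This does not affect the results below, in which $\sigma$ is constant.
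\end{rem}

\subsection{The L\'evy case}

We now add:

\medskip\noindent
{\bf A2}. $\sigma>0$ is constant, and $J$ is a L\'evy process without Gaussian part.

\begin{thm}\label{unique}
Under {\bf A2}, $MSE$ has exactly one minimizer $\epst$. It is the unique zero of the strictly increasing function
\[
g(\ep):=\ep^2+2(n-1)E[b_1(\ep)]-2\sigma^2T .
\]
\end{thm}

\subsection{Small-time behavior of $E[b_1(\ep)]$}

The following inequality is the basis of all our asymptotic results.

\begin{lemma}\label{shift}
For all $\ep>0$, $s>0$ and $m\in\mathbb R$,
\[
|b(\ep,m,s)-b(\ep,0,s)|\le4\min(m^2,\ep^2).
\]
\end{lemma}

From now on $s:=\sigma\sqrt h$ and $v:=\ep/s$. The two models of \cite{FM} are:

\medskip\noindent
{\bf A3}. One of the following holds.
\begin{itemize}
\item[(i)] $J$ is a compound Poisson process with an arbitrary jump law, plus a linear drift. We then set $Y:=0$ and $K:=0$.
\item[(ii)] $J$ is symmetric stable, with L\'evy measure $C|x|^{-1-Y}dx$, where $C>0$ and $0<Y<2$. We then set $K:=2C/(2-Y)$.
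\end{itemize}

\begin{thm}\label{expansion}
Under {\bf A2} and {\bf A3}, if $h\to0$, $\ep\to0$ and $v\to\infty$, then
\[
E[b_1(\ep)]=s^2-(2+o(1))\,s^2v\phi(v)+(K+o(1))\,h\ep^{2-Y}.
\]
\end{thm}

Case (ii) is Theorem 4 of \cite{FM}.

\begin{rem}\label{finer}
In case (i), let $\lambda$ be the jump rate, and suppose that the jump law has a density $f$ with finite limits $f(0^\pm)$. The last term can then be replaced by
\[
\tfrac13\lambda h\ep^3\big(f(0^+)+f(0^-)+o(1)\big)+O(h^2).
\]
This is Theorem 3 of \cite{FM}. It is not needed for (\ref{main}), but we check it in the Appendix.
\end{rem}

\subsection{Small-time behavior of $\epst$}

We can now state the main result, which contains Propositions 1 and 2 of \cite{FM}.

\begin{thm}\label{mainthm}
Under {\bf A2} and {\bf A3},
\[
\epst\sim\sqrt{(2-Y)\,\sigma^2h\ln\frac1h},\qquad\text{as } h\to0 .
\]
\end{thm}

\section{THE CONDITIONAL MEAN SQUARE ERROR: finite activity jumps}\label{sec:cmse}

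In this section $J$ need not be a L\'evy process. We keep {\bf A1} and assume:

\medskip\noindent
{\bf A4}. $\sigma>0$ is constant, and $J_t=\int_0^t\mu_u\,du+\sum_{k\le N_t}\gamma_k$, where $N$ is a non-explosive counting process and $\mu$ is a.s.\ bounded on $[0,T]$.

\begin{thm}\label{conditional}
Under {\bf A1} and {\bf A4}, the following holds almost surely. For all small $h$, the function $F$ has exactly one zero $\bar\ep$, which is the unique minimizer of $cMSE$. Moreover,
\[
\bar\ep\sim\sqrt{2\sigma^2h\ln\frac1h},\qquad\text{as } h\to0 .
\]
\end{thm}

This contains Corollary 3 of \cite{FM} and the uniqueness statement that follows Proposition 6 there.

\section{Extensions}\label{sec:ext}

Lemma \ref{shift} can also be combined with the usual separation of small and large jumps, used for instance in \cite{AJ} and \cite{BFH}. Neither symmetry nor exact stability is then required, and no property of stable densities enters. Let $\nu$ be the L\'evy measure of $J$, and put $\bar\nu(r):=\nu(\{|x|>r\})$.

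\begin{thm}\label{general}
Assume {\bf A2}, and suppose that $r^Y\bar\nu(r)\to\kappa$ as $r\to0$, for some $Y\in(0,2)$ and $\kappa\in(0,\infty)$. Then the conclusions of Theorems \ref{expansion} and \ref{mainthm} hold, with $K:=\kappa Y/(2-Y)$.
\end{thm}

\begin{rem}
Comparison with \cite{FGH}. The tempered stable processes studied there satisfy the hypothesis of Theorem \ref{general}, so we obtain another proof of (\ref{main}) for them. We do not recover the explicit remainder rates of Theorem 3.1 in \cite{FGH}.
\end{rem}

\section{Conclusions}\label{sec:concl}

Under both criteria, the optimal threshold balances the Brownian variance lost by truncation against a term of order $\ep^{2-Y}$. At $\ep^2=c\,\sigma^2h\ln(1/h)$ these have orders $h^{c/2}$ and $h^{(2-Y)/2}$, up to logarithms, which forces $c=2-Y$. One uniform bound on shifted Gaussian variables makes this comparison rigorous in all the cases considered. Our arguments rely on the independence in {\bf A1}, and so do not cover leverage.

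\section{Appendix: proofs}\label{sec:proofs}

\noindent{\bf Proof of Theorem \ref{identity}.}
The variables $U_i:=|\Delta_iX|$ are a.s.\ distinct. Expand the squared error, and assign each product $U_i^2U_j^2$ to the index of the larger factor:
\[
(\hIV(\ep)-IV)^2=IV^2+\sum_i q_\ep(U_i)\Big(U_i^2+2\sum_{j\ne i}q_{U_i}(U_j)-2IV\Big).
\]
Given $(\sigma,J)$ and $U_i=u$, the bracket has mean $g_i(u)$. Integrating against the density $a_i$ of $U_i$ gives the first formula.

Since $|g_i(u)|\le2nu^2+2IV$ and $\int_0^\infty a_i=1$, Fubini's theorem gives the second. The continuity of $G$ follows from $a_i\le1/\sigma_i$ by dominated convergence. \qed

\medskip\noindent{\bf Proof of Corollary \ref{exist}.}
$F$ is continuous, negative at $0$, and positive for $\ep^2>2IV$. Under the additional hypotheses the same is true of $G$, with $IV$ replaced by its upper bound. Now apply Theorem \ref{identity}. \qed

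\medskip\noindent{\bf Proof of Theorem \ref{unique}.}
The $m_i$ are i.i.d., so $G=nE[a_1]\,g$ has the sign of $g$. The function $g$ is continuous and increases strictly from $-2\sigma^2T$ to $+\infty$. By Theorem \ref{identity}, $MSE$ decreases strictly up to the zero of $g$ and increases strictly after it. \qed

\medskip\noindent{\bf Proof of Lemma \ref{shift}.}
Since $b(\ep,m,s)=\ep^2b(1,m/\ep,s/\ep)$, we may take $\ep=1$. The function
\[
B(m):=b(1,m,s)=\int_{-1}^1x^2\phi_s(x-m)\,dx
\]
is smooth and even, with values in $[0,1]$. This settles the case $|m|\ge1/2$.

For $|m|<1/2$, two integrations by parts give
\[
B''(m)=\Big[x^2\phi_s'(x-m)-2x\,\phi_s(x-m)\Big]_{x=-1}^{x=1}+2\int_{-1}^1\phi_s(x-m)\,dx .
\]
For every $s$ and $y$,
\[
|y|\,\phi_s(y)\le\sup_{z>0}z\phi(z)<\tfrac14,\qquad
y^2|\phi_s'(y)|\le\sup_{z>0}z^3\phi(z)<\tfrac12 .
\]
At each endpoint $|x-m|\ge1/2$, so each endpoint contributes at most $2+1=3$ in absolute value. Hence $|B''|\le8$ on $(-1/2,1/2)$. As $B'(0)=0$, Taylor's formula gives $|B(m)-B(0)|\le4m^2$. \qed

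\medskip\noindent{\bf Proof of Theorem \ref{expansion}.}
Integration by parts and the bound $P(Z>v)\le\phi(v)/v$ give
\begin{equation}\label{gauss}
b_\circ:=b(\ep,0,s)=s^2-2s^2\big(v\phi(v)+P(Z>v)\big)=s^2-(2+o(1))\,s^2v\phi(v).
\end{equation}
It remains to show that $R:=E[b(\ep,J_h,s)]-b_\circ$ equals $(K+o(1))h\ep^{2-Y}$.

\smallskip
\emph{Case (i).} Let $\lambda$ be the jump rate and $\mu$ the drift. Put $\xi:=\sigma W_h+\mu h$, and let $\gamma\ne0$ be an independent jump size. Distinguish whether $[0,h]$ contains no jump, one jump or more. Since $0\le q_\ep(x)\le\min(x^2,\ep^2)$, we get
\begin{equation}\label{poisson}
\big|E[b_1(\ep)]-E[q_\ep(\xi)]-\lambda hE[q_\ep(\xi+\gamma)]\big|\le\lambda hE[\xi^2]+2\lambda^2h^2\ep^2 .
\end{equation}
The right side is $O(h^2)$, and $E[q_\ep(\xi)]=b_\circ+O(h^2)$ by Lemma \ref{shift}. Therefore
\begin{equation}\label{FA}
R=\lambda hE[q_\ep(\xi+\gamma)]+O(h^2).
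\end{equation}
This is $o(h\ep^2)$, because $P(|\xi+\gamma|\le\ep)\to0$ and $h=o(\ep^2)$.

\smallskip
\emph{Case (ii).} Let $p$ be the density of $J_1$. We use the classical fact that
\[
\rho(x):=|x|^{1+Y}p(x)\ \text{ is bounded and tends to $C$ as } |x|\to\infty
\]
(due to P\'olya; see \cite[Theorem 2.1]{BG} or \cite[Section 14]{Sato}).

Put $t:=h\ep^{-Y}$, which tends to $0$ because $h=o(\ep^2)$. Then $J_h/\ep$ has the law of $t^{1/Y}J_1$, whose density is $t\,|x|^{-1-Y}\rho(t^{-1/Y}x)$. Since $\ep^2t=h\ep^{2-Y}$, scaling gives
\[
\frac{R}{h\ep^{2-Y}}=\int_{\mathbb R}\big[b(1,x,1/v)-b(1,0,1/v)\big]\,\frac{\rho(t^{-1/Y}x)}{|x|^{1+Y}}\,dx .
\]
As $v\to\infty$, the bracket tends to $q_1(x)$ for $|x|\ne1$. By Lemma \ref{shift} it is at most $4\min(x^2,1)$ in absolute value, and this is integrable against $|x|^{-1-Y}dx$. By dominated convergence, the integral tends to $C\int_{-1}^1|x|^{1-Y}dx=K$. \qed

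\medskip\noindent{\bf Proof of Theorem \ref{mainthm}.}
Write $g(\ep)=\ep^2-2s^2+2(n-1)(E[b_1(\ep)]-s^2)$. When $\ep\to0$ and $v\to\infty$, Theorem \ref{expansion} gives
\begin{equation}\label{balance}
g(\ep)=(A+o(1))\,\ep^{2-Y}-(4\sigma^2T+o(1))\,v\phi(v),
\end{equation}
where $A=1$ if $Y=0$, and $A=2TK>0$ if $Y>0$.

Fix $c>0$ and evaluate (\ref{balance}) at $\ep_c:=\sqrt{c\,\sigma^2h\ln(1/h)}$. The first term is $h^{(2-Y)/2+o(1)}$, and the term subtracted from it is $h^{c/2+o(1)}$. So if $0<c_1<2-Y<c_2$, then $g(\ep_{c_1})<0<g(\ep_{c_2})$ for small $h$. Since $g$ is increasing, $\ep_{c_1}<\epst<\ep_{c_2}$. Let $c_1$ and $c_2$ tend to $2-Y$. \qed

\medskip\noindent{\bf Proof of Theorem \ref{conditional}.}
Fix a path of $J$, and call $i$ a jump index if $J$ jumps in $(t_{i-1},t_i]$. There are constants $\delta,L>0$ such that, for small $h$:
\begin{itemize}
\item there are at most $L$ jump indices, and they satisfy $\delta\le|m_i|\le L$;
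\item all other indices satisfy $|m_i|\le Lh$.
\end{itemize}

\emph{Location of the zeros.} Let $\ep\to0$ and $v\to\infty$. For a jump index,
\[
b_j\le\ep^2P(s|Z|\ge\delta-\ep)=o(\ep^2).
\]
For the other indices, $|b_j-b_\circ|\le4L^2h^2$ by Lemma \ref{shift}. Also $b_\circ\le s^2=o(\ep^2)$. Hence $\sum_{j\ne i}b_j=nb_\circ+o(\ep^2)$, uniformly in $i$.

By (\ref{gauss}) and $IV=ns^2$, every $g_i$ therefore satisfies (\ref{balance}) with $Y=0$ and $A=1$, uniformly in $i$. As in the previous proof, if $0<c_1<2<c_2$ and $h$ is small, then $g_i(\ep_{c_1})<0<g_i(\ep_{c_2})$ for all $i$. Thus $F<0$ on $[0,\ep_{c_1}]$ and $F>0$ on $[\ep_{c_2},\infty)$. So $F$ has zeros, and all of them are asymptotic to $\sqrt{2\sigma^2h\ln(1/h)}$.

\smallskip
\emph{Uniqueness.} We have $F=2\phi_sH$, where
\[
H:=\sum_ir_ig_i,\qquad r_i(\ep):=e^{-m_i^2/(2s^2)}\cosh(m_i\ep/s^2).
\]
At a zero $\ep$ of $H$, some $g_j$ is nonnegative, so $g_i=g_j+2(b_j-b_i)\ge-2\ep^2$ for all $i$. Moreover $g_i'\ge2\ep$, and $0\le r_i'\le r_i\,\ep\,m_i^2/s^4$ because $|\tanh x|\le|x|$. Therefore
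\[
H'(\ep)\ge2\ep\sum_ir_i(\ep)\big(1-\ep^2m_i^2/s^4\big).
\]
By the first step, the zeros tend to $0$ uniformly as $h\to0$. For a non-jump index, $m_i^2/s^4\le L^2/\sigma^4$ and $r_i\ge e^{-L^2h/(2\sigma^2)}$, so the summand is eventually at least $1/2$. For a jump index, $r_i\le e^{-\delta^2/(4s^2)}$ once $\ep\le\delta/4$, so the summand tends to $0$.

Hence, for small $h$, $H'>0$ at every zero of $H$, and $H$ can have only one zero. By Corollary \ref{exist}, it is the unique minimizer of $cMSE$. \qed

\medskip
This completes the proof of the main results. The remaining proofs concern the extension and the remarks.

\medskip\noindent{\bf Proof of Theorem \ref{general}.}
Let $\ep\to0$ and $v\to\infty$, and fix $\eta\in(0,1)$. The jumps of size greater than $\eta\ep$ form a compound Poisson process with rate $\lambda:=\bar\nu(\eta\ep)\sim\kappa(\eta\ep)^{-Y}$. Let $M$ be what remains of $J_h$ after removing them. By the L\'evy--It\^o decomposition, $M$ is independent of those jumps, and for a constant $\mu$,
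\[
E[M^2]=h\int_{|x|\le\eta\ep}x^2\nu(dx)+h^2\Big(\mu-\int_{\eta\ep<|x|\le1}x\,\nu(dx)\Big)^2 .
\]
The first integral is at most $\int_0^{\eta\ep}2r\bar\nu(r)\,dr\le K_1(\eta\ep)^{2-Y}$, with $K_1$ independent of $\eta$. By the Cauchy--Schwarz inequality, the square is $O(\lambda)=O(\ep^{-Y})$. Since $h=o(\ep^2)$,
\[
E[M^2]\le\big(K_1\eta^{2-Y}+o(1)\big)h\ep^{2-Y}.
\]

Inequality (\ref{poisson}) holds with $\xi:=\sigma W_h+M$ and with $\gamma$ an independent jump of size greater than $\eta\ep$. Its right side is $o(h\ep^{2-Y})$, because $E[\xi^2]=O(h)$ and $\lambda h\to0$. Lemma \ref{shift} gives $|E[q_\ep(\xi)]-b_\circ|\le4E[M^2]$.

Finally, $\xi/\ep\to0$ in probability, and for $y\ge\eta$,
\[
P(|\gamma|/\ep>y)=\bar\nu(y\ep)/\bar\nu(\eta\ep)\to(\eta/y)^Y .
\]
So $|\xi+\gamma|/\ep$ converges in law to this Pareto distribution. As $q_1$ is bounded and a.e.\ continuous,
\[
\frac{\lambda hE[q_\ep(\xi+\gamma)]}{h\ep^{2-Y}}\to\kappa\eta^{-Y}\int_\eta^1y^2\,Y\eta^Yy^{-1-Y}dy=K(1-\eta^{2-Y}).
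\]
Altogether, $\limsup\big|R/(h\ep^{2-Y})-K\big|\le(4K_1+K)\eta^{2-Y}$. Letting $\eta\to0$ proves the expansion, and the proof of Theorem \ref{mainthm} then applies unchanged. \qed

\medskip\noindent{\bf Proof of Remark \ref{finer}.}
Choose $r>0$ such that $f$ is bounded on $[-2r,2r]$. The event $\{|\xi|>r\}$ has probability $O(h)$, so it contributes $O(h^2)$ to (\ref{FA}). On its complement we use
\[
E[q_\ep(\xi+\gamma)\mid\xi]=\ep^3\int_{-1}^1y^2f\big(\ep(y-\xi/\ep)\big)\,dy .
\]
Since $\xi/\ep\to0$ in probability, bounded convergence shows that the expectation of the integral over this complement tends to $(f(0^+)+f(0^-))/3$. \qed

\medskip\noindent{\bf Example for Remark \ref{counter}.}
Take $T=1$ and $n\ge3$. Let $\psi$ be the mean square error for the process $W+N$, where $N$ is a Poisson process, and put $D:=\psi-\psi(\infty)$. We have $\psi(0)=1$, while $\psi(\infty)\to2/n$ as the rate of $N$ tends to $0$. So $D(0)>0$ for a small rate. Also $D$ is continuous, and $D(u)=O(1/u)$ as $u\to\infty$ by Markov's inequality.

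Let $X:=\sigma(W+N)$, where $\sigma$ is an independent random variable with density $\alpha x^{-1-\alpha}$ on $[1,\infty)$ and $4<\alpha<5$. Then {\bf A1} holds, the expectations in Theorem \ref{identity} are finite, and
\[
MSE(\ep)-MSE(\infty)=E[\sigma^4D(\ep/\sigma)]=\alpha\,\ep^{4-\alpha}\int_0^\ep u^{\alpha-5}D(u)\,du .
\]
Choose $u_0>0$ with $D>0$ on $[0,u_0]$. As $\alpha\downarrow4$, the integral over $[0,u_0]$ tends to $+\infty$, while $\int_{u_0}^\infty u^{\alpha-5}|D(u)|\,du$ stays bounded. For $\alpha$ close to $4$ we thus have $MSE(\ep)>MSE(\infty)$ for every finite $\ep$, and the infimum is not attained.

\end{document}
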